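\documentclass[pre,twocolumn,nofootinbib]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\midd}{\parallel}

\begin{document}

\title{A Short Proof of the Subgraph Theorem behind Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A community is significant if a random graph is unlikely to contain anything
  like it. Traag, Krings and Van Dooren based a measure of significance on the
  theorem that a large subgraph of prescribed density appears in a random graph
  with a probability governed by the Kullback-Leibler divergence. Their proof
  uses the second moment method. We give a self-contained proof in three
  elementary steps, which needs no second moment, no Stirling approximation and
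  no concentration inequality. It yields bounds for every finite graph, and
  shows that the unspecified constant in the exponent is one. We treat
  separately the degenerate case in which the divergence vanishes. The same
  bounds apply to whole partitions and, combined with a theorem of Bollob\'as,
  confirm for fixed edge probability the conjecture that the maximum
  significance of a random graph is asymptotically $n \log n$.
\end{abstract}

\maketitle

\section{Introduction}

Community detection divides a network into groups of densely connected
nodes~\cite{Fortunato2010}. Such groups also arise by chance: even a random
graph can have a partition of high modularity~\cite{Guimera2004}. Traag, Krings
and Van Dooren~\cite{Traag2013} therefore proposed to judge a community by the
probability of finding one of the same size and density anywhere in a random
graph. The resulting measure is known as significance.

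Let $\G(n,p)$ be the Erd\H{o}s-R\'enyi (ER) graph on $n$ nodes, in which each
pair is an edge independently with probability $0<p<1$. A subgraph with $n_c
\geq 2$ nodes and $m_c$ edges has $M=\binom{n_c}{2}$ pairs of nodes and density
$q=m_c/M$. We write $P$ for the probability that $\G(n,p)$ has an induced
subgraph with exactly $n_c$ nodes and exactly $m_c$ edges. The central result of
ref.~\cite{Traag2013} (Theorem~3 there, restated as Theorem~6) is that for fixed
densities and $n_c = sn$ with fixed $0<s<1$,
\begin{equation}
  P = e^{\Theta\left(-M D(q \midd p)\right)}
  \label{equ:original}
\end{equation}
as $n \to \infty$, with the Kullback-Leibler divergence
\begin{equation*}
  D(q \midd p) = q \log\frac{q}{p} + (1-q)\log\frac{1-q}{1-p}.
\end{equation*}
Logarithms are natural, and we set $0 \log 0 = 0$ and $0^0=1$.

The only proof of equation~\eqref{equ:original} that we know of is the original
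one. It computes the second moment of the number of such subgraphs as a double
sum over the nodes and edges shared by two of them, and then estimates this sum
with Stirling's formula and Hoeffding's inequality. We show that none of this is
needed, because a single fixed set of nodes already gives the right lower bound.

The tools we use instead are standard. Our estimate for a fixed set, including
its proof, is the binary case of the method of
types~\cite{Csiszar1981,Cover2006}. Choi, Wolfe and Airoldi~\cite{Choi2012}
combined that method with a union bound over partitions to analyse block models.
Fountoulakis, Kang and McDiarmid~\cite{Fountoulakis2014} used similar two-sided
bounds, derived from Chernoff's bound and Stirling's formula, for a fixed set to
have \emph{at most} $m_c$ edges. That the choice of node labels is negligible on
the scale $n^2$ is familiar from the large deviation principle of Chatterjee and
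Varadhan~\cite{Chatterjee2011}. Our point is that the most elementary of these
ideas suffice to prove equation~\eqref{equ:original}, in a sharper form.

\section{Results}

We first state the subgraph theorem. We then draw two consequences, for the
significance of a partition and for its maximum in ER graphs. Neither
consequence is used in proving the subgraph theorem.

\subsection{Finding a subgraph}

The probability that \emph{some} set of $n_c$ nodes has $m_c$ edges is at least
the probability that a \emph{given} set does, and at most $2^n$ times as large.
This factor hardly matters next to an exponent of order $n^2$. More precisely,
we have the following (the proof is in section~\ref{sec:proof}).

\begin{theorem}
  \label{thm:main}
  For all $0<p<1$ and all integers $2 \leq n_c \leq n$ and $0 \leq m_c \leq M$,
  with $q=m_c/M$,
  \begin{equation}
    \frac{e^{-M D(q \midd p)}}{M+1} \leq P \leq
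    \binom{n}{n_c} e^{-M D(q \midd p)}.
    \label{equ:main}
  \end{equation}
  In particular, if $p$ is fixed, $n_c/n \to s>0$ and $q \to q_0 \neq p$ as $n
  \to \infty$, then
  \begin{equation}
    P = e^{-(1+o(1)) M D(q_0 \midd p)}.
    \label{equ:asymptotic}
  \end{equation}
\end{theorem}

This is equation~\eqref{equ:original}, with both implied constants tending to
one. It covers subgraphs that are denser or sparser than the random graph,
including $q_0=0$ and $q_0=1$. Letting $q$ tend to $q_0$ allows for any rounding
of $q_0 M$ to a whole number of edges.

One fixed density remains, namely $p$ itself. The exponent in
equation~\eqref{equ:original} is then zero. Since the empty graph has positive
probability, $P$ is not exactly one, and the equation can only be read as $P \to
1$. The argument in ref.~\cite{Traag2013} relies on a dominant quadratic term
and does not address this case. We prove it in section~\ref{sec:equal}, so that
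every fixed density is covered.

\begin{theorem}
  \label{thm:equal}
  Fix $0<p<1$ and $0<s<1$. If $n_c/n \to s$ and $m_c = pM + O(n)$, then $P = 1 -
  O(n^{-1/3})$.
\end{theorem}

That $P \to 1$ here also follows from the much deeper local limit theorem of
Balister, Powierski, Scott and Tan~\cite{Balister2025}, which we do not use.

\subsection{Significance}

Consider a partition $\sigma$ of the $n$ nodes into $r$ communities, where
community $c$ has $n_c$ nodes, $M_c=\binom{n_c}{2}$ pairs, $m_c$ edges and
density $p_c=m_c/M_c$. Its significance~\cite{Traag2013} is
\begin{equation*}
  \Sig(\sigma) = \sum_c M_c D(p_c \midd p),
\end{equation*}
where single nodes contribute zero. In ref.~\cite{Traag2013}, $e^{-\Sig}$ is
proposed as an approximation to the probability of finding such a partition. We
can bound the error of this approximation.

\begin{theorem}
  \label{thm:partition}
  The probability $P_\sigma$ that $\G(n,p)$ has a partition with the same sizes
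  $n_c$ and edge counts $m_c$ as $\sigma$ satisfies
  \begin{equation*}
    2^{-n} e^{-\Sig(\sigma)} \leq P_\sigma \leq r^n e^{-\Sig(\sigma)}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Fix a partition with the given sizes. Its communities induce independent
  random graphs $\G(n_c,p)$. Apply equation~\eqref{equ:main} with $n=n_c$ to
  each community with at least two nodes, and note that $M_c+1 \leq 2^{n_c}$.
  The probability that all edge counts are as prescribed then lies between
  $2^{-n}e^{-\Sig(\sigma)}$ and $e^{-\Sig(\sigma)}$. There are at most $r^n$
  partitions with the given sizes, so a union bound finishes the proof.
\end{proof}

For a fixed number of communities we thus have $-\log P_\sigma = \Sig(\sigma) +
O(n)$.

\subsection{ER graphs}

Simulations led to the conjecture that the maximum significance of an ER graph
grows as $n \log n$~\cite{Traag2013}. For fixed $p$, the upper bound follows as
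above. For the lower bound we use a theorem of Bollob\'as~\cite{Bollobas1988}:
for fixed $0<p<1$, with probability tending to one, the chromatic number of
$\G(n,1-p)$ is
\begin{equation}
  r = \bigl(\tfrac{1}{2}+o(1)\bigr)\frac{n \log(1/p)}{\log n}.
  \label{equ:chromatic}
\end{equation}

\begin{theorem}
  \label{thm:max}
  For fixed $0<p<1$, the maximum over all partitions of $\G(n,p)$ satisfies
  $\max_\sigma \Sig(\sigma)/(n \log n) \to 1$ in probability.
\end{theorem}
\begin{proof}
  There are at most $n^n$ partitions. Each has $\prod_c (M_c+1) \leq 2^n$
  possible lists of edge counts, and by the previous proof a list of
  significance $\Sig$ occurs with probability at most $e^{-\Sig}$. Hence
  \begin{equation*}
    \Pr\bigl(\max_\sigma \Sig(\sigma) \geq n\log n + n\bigr) \leq (2/e)^n \to 0.
  \end{equation*}
  Conversely, an optimal colouring of the complement divides $\G(n,p)$ into $r$
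  cliques, and equation~\eqref{equ:chromatic} holds with probability tending to
  one. Since $D(1 \midd p)=\log(1/p)$ and $\sum_c n_c^2 \geq n^2/r$, this
  partition has significance at least
  \begin{equation*}
    \frac{n}{2}\Bigl(\frac{n}{r}-1\Bigr)\log\frac{1}{p} = (1+o(1))\, n\log n.
    \qedhere
  \end{equation*}
\end{proof}

In practice, significance is computed with the observed density $\hat p$ in
place of $p$. Theorem~\ref{thm:max} is unaffected. By Chebyshev's inequality,
$|\hat p - p| \leq \sqrt{\log n}/n$ with probability tending to one. In that
case $D(x \midd \hat p) - D(x \midd p) = O(|\hat p - p|)$ uniformly in $0 \leq x
\leq 1$, so every significance changes by only $O(n\sqrt{\log n})$.

\section{Discussion}

The subgraph theorem follows from a union bound, a cancellation of binomial
coefficients and the position of the largest binomial probability. The second
moment formula and its asymptotic analysis, which make up most of the original
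proof, disappear altogether. So does a step in that analysis that bounds the
logarithm of a sum by a sum of logarithms, which is not valid in general.

The proof also shows when searching for a partition differs from fixing it in
advance, a distinction emphasised in ref.~\cite{Traag2013}. The search changes
the logarithm of the probability by at most $n \log r$. This is negligible for a
few large communities with fixed densities different from $p$. For many small
communities it is not, and it accounts for the baseline $n \log n$.
Equation~\eqref{equ:main} and Theorem~\ref{thm:partition} hold for every $p$,
and hence also for sparse graphs, but we have proved Theorems~\ref{thm:equal}
and~\ref{thm:max} only for fixed $p$.

\section{Methods}

\subsection{Subgraph probabilities}
\label{sec:proof}

We denote the binomial probabilities by
\begin{equation*}
  b_x(j) = \binom{M}{j} x^j (1-x)^{M-j}, \qquad 0 \leq j \leq M.
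\end{equation*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  First, each of the $\binom{n}{n_c}$ sets of $n_c$ nodes has exactly $m_c$
  edges with probability $b_p(m_c)$. As $P$ is the probability of the union of
  these events,
  \begin{equation}
    b_p(m_c) \leq P \leq \binom{n}{n_c} b_p(m_c).
    \label{equ:union}
  \end{equation}
  Second, since $m_c=qM$, the definition of $D$ gives
  \begin{equation}
    \frac{b_p(m_c)}{b_q(m_c)}
    = \left(\frac{p^{q}(1-p)^{1-q}}{q^{q}(1-q)^{1-q}}\right)^{M}
    = e^{-M D(q \midd p)}.
    \label{equ:ratio}
  \end{equation}
  Third, $b_q(m_c)$ is the largest of the $M+1$ numbers $b_q(j)$. For $q=0$ or
  $q=1$ it equals one. Otherwise, both factors in
  \begin{equation*}
    \frac{b_q(j+1)}{b_q(j)} = \frac{m_c}{j+1} \cdot \frac{M-j}{M-m_c}
  \end{equation*}
  are at least one for $j<m_c$, and at most one for $j \geq m_c$. Since the
  $b_q(j)$ sum to one,
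  \begin{equation}
    \frac{1}{M+1} \leq b_q(m_c) \leq 1.
    \label{equ:mode}
  \end{equation}
  Equations~\eqref{equ:union}--\eqref{equ:mode} give equation~\eqref{equ:main}.

  Both $M+1$ and $\binom{n}{n_c}$ are at most $2^n$, so that $|\log P + M D(q
  \midd p)| \leq n \log 2$. In the stated limit $n = o(M)$ and $D(q \midd p) \to
  D(q_0 \midd p)>0$, which gives equation~\eqref{equ:asymptotic}.
\end{proof}

\subsection{Equal densities}
\label{sec:equal}

For Theorem~\ref{thm:equal} we build the subgraph node by node, first steering
the number of edges close to its target and then hitting it exactly. Balogh and
Zhukovskii~\cite{Balogh2019}, extending work of Alon and
Kostochka~\cite{Alon2009}, use such a coarse correction followed by an exact one
with spare nodes. Our task is easier than theirs, because a constant fraction of
the nodes is spare.

We use the de Moivre-Laplace theorem~\cite{Feller1968}: if $Y_j$ is binomial
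with $j$ trials and fixed success probability $p$, and $v=jp(1-p)$, then as $j
\to \infty$
\begin{equation*}
  \Pr(Y_j=d) \sim \frac{e^{-(d-pj)^2/(2v)}}{\sqrt{2\pi v}},
\end{equation*}
uniformly over integers $d$ with $|d-pj| \leq C\sqrt{j}$, for any fixed $C$.
Since $n_c/n \to s>0$, there is therefore a constant $a>0$ such that for large
$n$
\begin{equation}
  \Pr(Y_j=d) \geq \frac{a}{\sqrt{n}}
  \label{equ:local}
\end{equation}
for all integers $j$ and $d$ with $n_c/2 \leq j \leq n_c$ and $|d-pj| \leq
2\sqrt{n}$.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
  For a set $U$ of nodes that induces $e(U)$ edges, define the surplus
  \begin{equation*}
    z = e(U) + p\left[M - \binom{|U|}{2}\right] - m_c.
  \end{equation*}
  Adding a node with $d$ neighbours in $U$ changes $z$ by $d-p|U|$. We seek a
  set with $|U|=n_c$ and $z=0$.

  Let $n$ be large and $t=\lceil n^{2/3} \rceil$, and start with $U$ equal to
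  the first $n_c-t-1$ nodes. Then $z$ has mean $pM-m_c=O(n)$ and variance at
  most $n^2$. By Chebyshev's inequality, $|z| \leq t\sqrt{n}$ except with
  probability $O(n/t^2)=O(n^{-1/3})$. Condition on the edges within $U$, and
  assume this bound holds.

  We now inspect the other nodes one at a time, revealing only their edges to
  the current $U$, and either add them to $U$ or discard them for good. These
  edges have not been revealed before, so given the past, their number $d$ is
  distributed as $Y_{|U|}$.

  While $|U|<n_c-1$, we add the node if it changes $z$ by an amount between
  $\sqrt{n}$ and $2\sqrt{n}$, downwards if $z \geq 0$ and upwards otherwise. At
  least $\sqrt{n}/2$ values of $d$ qualify, so by equation~\eqref{equ:local}
  each inspection succeeds with probability at least $a/2$. Each success
  replaces $|z|$ by at most $\max(|z|-\sqrt{n},\,2\sqrt{n})$. After $t$
  successes we thus have $|U|=n_c-1$ and $|z| \leq 2\sqrt{n}$.

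  The last node is added only if $d$ equals the integer $m_c-e(U)=p|U|-z$, which
  produces the required set. By equation~\eqref{equ:local}, each inspection now
  succeeds with probability at least $a/\sqrt{n}$.

  The total number of inspections $T$ hence satisfies $\E(T) \leq
  (2t+\sqrt{n})/a = O(n^{2/3})$. We can run out of nodes only if $T \geq n-n_c$.
  Since $s<1$, this has probability $O(n^{-1/3})$ by Markov's inequality.
\end{proof}

\end{document}
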